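# How Many Inner Products Does It Take to Train a Linear SVM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cutting-plane, decomposition, stochastic gradient, and dual coordinate methods for linear Support Vector Machines (SVMs) access the data through inner products between linear combinations of examples. This paper determines how many such inner products are needed. Consider $n$ examples of norm at most 1, each with at most $s$ non-zero features. Let $C$ be the regularization parameter, $\epsilon$ the precision, and $\kappa=C/\epsilon$. For both classification and ordinal regression, the answer is
$$\min\{\kappa,\ \sqrt{n\kappa},\ sn\}$$
up to factors polylogarithmic in $\kappa$. The lower bound covers all adaptive randomized algorithms in this model, with exact real arithmetic and unlimited computation. It assumes that $\kappa$ is large, $C\ge400$, $\epsilon\le\ln^{-5}\kappa$, $C\epsilon\le n/\ln^2\kappa$, and $\ln^4\kappa\le s\le n$. Its core is a communication lower bound for positive definite linear systems that remains valid up to condition numbers quadratic in the dimension.

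**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Support Vector Machines, Ordinal Regression, Lower Bounds, Query Complexity, Communication Complexity

## 1. INTRODUCTION

Joachims [12] showed that a linear SVM can be trained in time $O(sn)$ when $C$ and $\epsilon$ are fixed. In applications, however, $C$ often grows with the training set, and more data justifies a smaller $\epsilon$. Whether training takes linear time therefore depends on the factor hidden in this bound.

That factor has been reduced repeatedly. With $\kappa=C/\epsilon$, the cutting-plane algorithm needs $O(\kappa)$ passes over the data [22], and Nesterov's method needs $O(\sqrt\kappa)$ passes [25]. Stochastic subgradient descent needs about $\kappa$ single-example steps [19]. Accelerated dual coordinate ascent needs about $n+\sqrt{n\kappa}$ such steps [20].

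It is much less clear where these improvements must end. The usual lower bounds for finite sums either restrict the update rule or use losses that are not losses of linear predictors. A meaningful lower bound must also allow for the main idea of [12], which is to add up many examples and then work with the sum as a single vector. One inner product between two such sums involves the whole Gram matrix, so counting the entries that an algorithm has seen does not work.

In this paper, we let an algorithm form arbitrary linear combinations of the examples for free, and we charge it only for inner products. We prove that the optimal number is $\min\{\kappa,\sqrt{n\kappa},sn\}$ up to powers of $L=\ln\kappa$. The lower bound requires that $\kappa$ exceeds an absolute constant and that
$$C\ge400,\qquad \epsilon\le L^{-5},\qquad C\epsilon\le n/L^2,\qquad L^4\le s\le n. \tag{1}$$
The third condition follows from the second whenever $C\le n$.

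Under (1) and in this model, the result has three consequences. First, it says when training is nearly linear: $n\cdot\mathrm{polylog}(\kappa)$ inner products suffice if and only if $\kappa/n$ or $s$ is at most polylogarithmic. Second, up to logarithms, stochastic subgradient descent is optimal for $\kappa\le n$, and accelerated dual coordinate ascent is optimal for $n\le\kappa\le s^2n$. Third, ordinal regression has the same complexity as classification, despite its quadratic number of constraints.

The proof also yields a result about linear systems. Suppose two parties each hold one summand of a positive definite matrix of dimension $4m$ and condition number $O(d^2)$, where $d$ is large and $d\le m/700$. They need $\Omega(md)$ bits to solve a system in this matrix with expected error inverse polynomial in $d$, regardless of the number of rounds.

## 2. TRAINING WITH INNER PRODUCTS

Throughout, the training set is $(x_1,y_1),\dots,(x_n,y_n)$, where $\|x_i\|\le1$ and each $x_i$ has at most $s\le n$ non-zero features. Let $h(t)=\max\{0,1-t\}$. We use the scaling of $C$ from [12].

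### 2.1 Classification

The labels are $y_i\in\{-1,+1\}$.

**OP 1.** (Classification SVM)
$$\min_w\ \tfrac12\|w\|^2+\frac Cn\sum_{i=1}^n h(y_iw^Tx_i)$$

### 2.2 Ordinal Regression

The labels are ranks, and the set of pairs $\mathcal P=\{(i,j):y_i>y_j\}$ is non-empty.

**OP 2.** (Ordinal Regression SVM)
$$\min_w\ \tfrac12\|w\|^2+\frac C{|\mathcal P|}\sum_{(i,j)\in\mathcal P} h\big(w^T(x_i-x_j)\big)$$

### 2.3 The Cost Model

Both objectives have the form
$$P(w)=\tfrac12\|w\|^2+\frac C{|Z|}\sum_{z\in Z}h(w^Tz)$$
for a list $Z$ of vectors of norm at most 2. We call $w$ *$\epsilon$-accurate* if $P(w)\le\min P+C\epsilon$. This is the guarantee provided by the stopping criterion of [12]. By strong convexity, it implies $\|w-w^\star\|^2\le2C\epsilon$, where $w^\star$ is the minimizer.

An algorithm is given $n,s,C,\epsilon$ and the labels. In one *query*, it chooses $a,a'\in\mathbb R^n$ and receives the exact value of
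$$\Big(\sum_i a_ix_i\Big)^T\Big(\sum_j a'_jx_j\Big).$$
Queries may depend in any measurable way on earlier answers and on random coins. The algorithm finally returns coefficients $\alpha$, which represent $w=\sum_i\alpha_ix_i$.

For either problem, let $Q(n,s,C,\epsilon)$ be the least worst-case number of queries with which an algorithm returns an $\epsilon$-accurate $w$ with probability at least $2/3$ on every training set.

A margin $w^Tx_i$, a kernel evaluation, and an inner product between two aggregated constraints of [12] each cost one query. Solving a quadratic program over known inner products is free.

## 3. UPPER BOUNDS

The upper bounds use known techniques. We include them to cover ordinal regression and sparse data.

**Lemma 1.** *For $\kappa\ge1$, $Q=O(\kappa)$.*

*Proof.* Run stochastic subgradient descent [19] from $0$, drawing $z\in Z$ uniformly and using step size $2/(t+1)$ at step $t\ge1$. Each step takes one query. The iterates have norm at most $2C$, so the stochastic subgradients have norm at most $4C$. For a 1-strongly convex objective with stochastic subgradients bounded by $G$, a weighted average of $T$ iterates has expected gap at most $2G^2/(T+1)$ [14]. Take $T=\lceil96\kappa\rceil$ and apply Markov's inequality. $\square$

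For the second bound, define
$$f_z(w)=C\max_{0\le\beta\le1}\{\beta(1-w^Tz)-\epsilon\beta^2/2\}.$$
Let $f$ be the average of the $f_z$, and let $F=f+\frac12\|\cdot\|^2$. Each $f_z$ is convex and $4\kappa$-smooth, and $P-C\epsilon/2\le F\le P$.

Algorithm 1 is a restarted form of the accelerated variance-reduced methods in [1, 26]. Its epochs have length $n$ even if $Z$ is much larger, because the $n$ scores $a^Tx_i$ determine the coefficients of $\nabla f(a)$.

**Algorithm 1** for OP1 and OP2.

1. Set $\theta=\min\{1/2,\sqrt{n/(12\kappa)}\}$ and $w=0$. Repeat Lines 2–6 a total of $\lceil\log_2(6/\epsilon)\rceil$ times, then return $w$.
2. Set $a=v=w$. Run $\lceil4/\theta\rceil$ epochs, each consisting of Lines 3–5.
3. Query all scores $a^Tx_i$.
4. Do the following $n$ times. Set $p=\theta v+(1-\theta)a$, draw $z\in Z$ uniformly, and query $p^Tz$. With $g=\nabla f_z(p)-\nabla f_z(a)+\nabla f(a)$, replace $v$ by
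$$v'=\arg\min_u\ g^Tu+\tfrac12\|u\|^2+6\kappa\theta\|u-v\|^2.$$
5. Replace $a$ by the average of the $n$ points $w'=\theta v'+(1-\theta)a$.
6. After the epochs, replace $w$ by the average of the points produced in Line 5.

**Lemma 2.** *For $\epsilon<1$, $Q=O\big((n+\sqrt{n\kappa})\log(2/\epsilon)\big)$.*

*Proof.* Each epoch takes $2n$ queries, which gives the stated count. Let $\bar w$ minimize $F$. In one step of Line 4, put $\delta=g-\nabla f(p)$ and $D=f(a)-f(p)-\nabla f(p)^T(a-p)$. Smoothness and convexity of the $f_z$ give $\mathbb E\|\delta\|^2\le8\kappa D$. Smoothness and Young's inequality give
$$f(w')\le f(p)+\theta g^T(v'-v)+6\kappa\theta^2\|v'-v\|^2+\|\delta\|^2/(16\kappa).$$
The last term has expectation at most $(1-\theta)D$. Now use the optimality of $v'$, the convexity of $f$ and $\|\cdot\|^2$, and the identity $\theta(p-v)=(1-\theta)(a-p)$. This yields
$$\mathbb EF(w')\le\theta F(\bar w)+(1-\theta)F(a)+6\kappa\theta^2\big(\|v-\bar w\|^2-\mathbb E\|v'-\bar w\|^2\big).$$

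Let $G_j$ be the expected gap in $F$ of the point $a$ after $j$ epochs. Average the inequality within each epoch and sum over the epochs. Since $6\kappa\theta^2/n\le1/2$,
$$\theta\sum_{j\ge1}G_j\le G_0+\tfrac12\mathbb E\|w-\bar w\|^2\le2G_0.$$
Each execution of Lines 2–6 therefore halves the expected gap. The initial gap is at most $C$, so the final expected gap is at most $C\epsilon/6$. Markov's inequality completes the proof. $\square$

**Lemma 3.** *For $\kappa\ge2$, $Q=O(sn\log(n\kappa))$.*

*Proof.* After relabeling, there are at most $sn$ features. Let $\delta=1/(48n^2\kappa)$. Call a training set a *candidate* if it meets the norm and sparsity bounds and all its entries are multiples of $\delta/\sqrt s$. There are $\exp(O(sn\log(n\kappa)))$ candidates.

Query independent random sign vectors $a,a'$, and discard every candidate that disagrees with an answer by more than $2n^2\delta$. The candidate obtained by rounding the true data towards zero is never discarded.

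For any matrix $D$, the variable $a^TDa'$ has second moment $\|D\|_F^2$ and fourth moment at most $9\|D\|_F^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|D\|_F/2$ with probability at least $1/16$. After $O(sn\log(n\kappa))$ queries, with probability at least $2/3$, all remaining Gram matrices are therefore entrywise within $4n^2\delta$ of the true one.

Every instance has optimal coefficients with $\|\alpha\|_1\le2C$. Return such coefficients for a remaining candidate. On all coefficient vectors of this size, its objective differs from the true one by at most $24C^2n^2\delta=C\epsilon/2$. $\square$

Choosing the best of the three methods gives the following.

**Theorem 1.** (Upper Bound) *For $C\ge1$ and $\epsilon\le1/2$, both OP1 and OP2 satisfy*
$$Q(n,s,C,\epsilon)=O\big(\min\{\kappa,\sqrt{n\kappa},sn\}\cdot\ln\kappa\big).$$

Lemma 3 bounds only the number of queries. Its search over candidates is not computationally efficient.

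## 4. A HARD LINEAR SYSTEM

We first study a problem for two parties. Alice holds $U$ and Bob holds $V$, which are independent Haar-distributed $m\times m$ unitary matrices. Then $W=V^*U$ is also Haar-distributed. Fix an integer $1\le d\le m/700$, and put
$$\rho=1-\frac1{2d},\qquad t=\frac{\sqrt\rho}{1+\rho},\qquad K=\frac14\begin{pmatrix}I&-t(U+V)^*\\-t(U+V)&I\end{pmatrix}.$$
Splitting the diagonal evenly gives $K=K_U+K_V$. Each summand is positive semidefinite and known to one party. Since $1-2t\ge(1-\rho)^2/8$,
$$\frac1{128d^2}I\preceq K\preceq\frac12I. \tag{2}$$
We also regard $K$ as a real symmetric matrix of dimension $4m$.

Fix a unit vector $b\in\mathbb C^m$, and let $r_0=(b,0)$ and $u^\star=K^{-1}r_0$. We measure error by
$$\mathrm{err}(u)=\|u-u^\star\|_K^2,\qquad\text{where }\|v\|_K^2=v^*Kv.$$
Eliminating the second block of the system leaves the matrix $(I-\rho W)^*(I-\rho W)/(4(1+\rho)^2)$. The first block of $u^\star$ is therefore
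$$x^\star=4\,\frac{1+\rho}{1-\rho}\sum_{j\in\mathbb Z}\rho^{|j|}W^jb. \tag{3}$$

We will construct a test vector that correlates with $x^\star$, but not with anything the parties can compute cheaply. This follows the general pattern of the generalized discrepancy method (see e.g. [15]).

### 4.1 The Test Vector

Let $\Lambda^jX$ denote the matrix of $j\times j$ minors of $X$, and let $\chi_j(X)=\operatorname{tr}\Lambda^jX$, with $\chi_0=1$. We use the following standard facts about a Haar unitary $X$, for $1\le j\le m$.

- The entries of $\Lambda^jX$ are orthogonal in $L^2$ and have second moment $1/\binom mj$. In particular, $\mathbb E|\chi_j(X)|^2=1$. This is Schur orthogonality.
- $\mathbb E[\chi_j(X)\operatorname{tr}X^{-j}]=(-1)^{j-1}$. This follows from the orthogonality of characters and the expansion of a power sum as an alternating sum of hook Schur functions [16].

Define
$$A_d(W)=\sum_{i=0}^d(-1)^i\chi_i(W)W^{d-i}.$$
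This is the coefficient of $\zeta^d$ in the adjugate of $I-\zeta W$. The test vector is $A_d(W)b$.

**Lemma 4.** *The test vector has the following properties.*

*(a) $\mathbb E[(x^\star)^*A_d(W)b]\ge1$.*

*(b) $\mathbb E\|A_d(W)b\|^2\le(d+1)^2$.*

*(c) For each $x\in\mathbb C^m$ there is a matrix $R_x$ of operator norm at most $\|x\|$ such that, for all $U,V$,*
$$x^*A_d(W)b=\operatorname{tr}\big(R_x(\Lambda^dV)^*\Lambda^dU\big).$$

*Proof.* (a) The law of $W$ is invariant under multiplication by a phase. Hence only the term $j=d$ of (3) contributes. By invariance under conjugation,
$$\mathbb E[b^*W^{-d}A_d(W)b]=\frac1m\sum_{i=0}^d(-1)^i\,\mathbb E[\chi_i(W)\operatorname{tr}W^{-i}]=1-\frac dm.$$
The expectation in (a) thus equals $4\frac{1+\rho}{1-\rho}\rho^d(1-d/m)$. This is at least 1, since $\rho^d\ge1/2$.

(b) Apply Minkowski's inequality to $\|A_d(W)b\|\le\sum_{i\le d}|\chi_i(W)|$.

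(c) The matrix determinant lemma gives
$$x^*A_d(W)b=(-1)^d\frac{\partial}{\partial\tau}\chi_{d+1}(W+\tau bx^*)\Big|_{\tau=0}.$$
Let $E_v$ be exterior multiplication by $v$, mapping $\Lambda^d\mathbb C^m$ to $\Lambda^{d+1}\mathbb C^m$. Its operator norm is at most $\|v\|$. By the product rule, the derivative of $\Lambda^{d+1}(W+\tau bx^*)$ at zero is $E_b(\Lambda^dW)E_x^*$. Take $R_x=(-1)^dE_x^*E_b$ and use $\Lambda^dW=(\Lambda^dV)^*\Lambda^dU$. $\square$

### 4.2 Large Minors Are Hard to Bias

Describing the action of $U$ on $d$ vectors takes on the order of $md$ numbers, and it determines a $d\times d$ minor in suitable bases. The next lemma shows that much less information leaves all such minors nearly unbiased. It resembles the level-$d$ inequalities for compact groups [10], but it is specific to minors and allows $d$ to be proportional to $m$.

We need concentration of measure on the unitary group [17]. There is an absolute constant $c_0>0$ such that every function $\psi$ that is 1-Lipschitz in the Frobenius norm satisfies $\Pr[\psi\ge\mathbb E\psi+\tau]\le e^{-c_0m\tau^2}$ for all $\tau>0$.

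**Lemma 5.** *There are absolute constants $c_1>0$ and $m_0$ with the following property. If $m\ge m_0$ and $1\le d\le m/700$, then every measurable function $f$ of $U$ with values in $[0,1]$ satisfies*
$$\big\|\mathbb E[f(U)\Lambda^dU]\big\|_F\le4^{-d}\,\mathbb Ef+e^{-c_1md}\sqrt{\mathbb Ef}.$$

*Proof.* Let $\phi(X)=\sum_{|I|=|J|=d}D_{IJ}\det X_{IJ}$ with $\sum|D_{IJ}|^2=1$. By duality, it suffices to bound $|\mathbb E[f\phi]|$ for every such $\phi$. Put $\theta=1/700$.

The Laplace expansion gives
$$\phi(X+H)=\sum_{j=0}^d\ \sum_{|I|=|J|=d-j}\det H_{IJ}\cdot\phi_{IJ}(X),$$
where
$$\phi_{IJ}(X)=\sum_{I',J'}\pm D_{I\cup I',J\cup J'}\det X_{I'J'}.$$
Here $I'$ and $J'$ have size $j$ and are disjoint from $I$ and $J$, respectively. For a given $j$, each coefficient of $D$ occurs in $\binom dj^2$ of the functions $\phi_{IJ}$. For Haar $X$, orthogonality of the minors therefore gives
$$\mathbb E\sum_{|I|=|J|=d-j}|\phi_{IJ}(X)|^2=\binom dj^2\Big/\binom mj\le\binom dj\theta^j.$$
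If $\|H\|_F^2\le\theta d$, the Cauchy–Binet formula gives
$$\sum_{|I|=|J|=d-j}|\det H_{IJ}|^2=\chi_{d-j}(H^*H)\le\frac{(\theta d)^{d-j}}{(d-j)!}\le\theta^{d-j}e^d.$$
Combining these bounds by Cauchy–Schwarz,
$$\mathbb E\sup_{\|H\|_F^2\le\theta d}|\phi(X+H)|\le(e\theta)^{d/2}\sum_j\binom dj^{1/2}\le(4e\theta)^{d/2}\le8^{-d}.$$

Let $\mathcal G$ be the set of unitary $X$ for which this supremum is at most $4^{-d}$. It has measure at least $1/2$. Concentration, applied to the negative of the distance from $\mathcal G$, shows that this distance has mean $O(m^{-1/2})$. For large $m$, the mean is at most $\sqrt{\theta d}/2$. A second application gives
$$\Pr\big[|\phi(U)|>4^{-d}\big]\le\Pr\big[\operatorname{dist}(U,\mathcal G)>\sqrt{\theta d}\big]\le e^{-c_0\theta md/4}.$$
Finally, $|\phi(U)|\le\|\Lambda^dU\|_F\le m^{d/2}$ always holds. Hence
$$|\mathbb E[f\phi]|\le4^{-d}\,\mathbb Ef+m^{d/2}e^{-c_0\theta md/8}\sqrt{\mathbb Ef}.$$
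For large $m$, this gives the claim with $c_1=c_0\theta/16$. $\square$

### 4.3 The Communication Bound

The reduction in Section 5 needs a class slightly larger than communication protocols. A *procedure* assigns to each input $(U,V)$ a probability distribution $p(\cdot\mid U,V)$ on a fixed finite set of outputs.

We say that it has *cost* $(\Delta,M)$ if it has a measurable representation
$$p(o\mid U,V)=\int\sigma_\omega\,\mathbf 1[o_\omega=o]\,f_\omega(U)g_\omega(V)\,d\omega$$
over a finite measure space. Here $\sigma_\omega=\pm1$, the functions $f_\omega,g_\omega$ take values in $[0,1]$, and for all $U,V$,
$$\int f_\omega(U)\,d\omega\le e^\Delta,\qquad\int g_\omega(V)\,d\omega\le e^\Delta,\qquad\int f_\omega(U)g_\omega(V)\,d\omega\le M.$$

A $B$-bit protocol with private coins, whose output is determined by its transcript, has cost $(B,1)$. To see this, let $\omega$ range over the transcripts.

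Costs also compose. Suppose a procedure of cost $(\Delta,M)$ is followed by one of cost $(\Delta',M')$, chosen according to the first output. Multiplying the representations shows that the combination has cost $(\Delta+\Delta',MM')$.

**Theorem 2.** (Communication for Linear Systems) *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d_0\le d\le m/700$. If a procedure of cost $(\Delta,M)$ with $M\le2^d$ returns $u$ with $\mathbb E\,\mathrm{err}(u)\le d^{-5}$, then $\Delta\ge cmd$.*

*In particular, every randomized protocol that produces a common output with this expected error uses $\Omega(md)$ bits.*

*Proof.* Project the output onto the ball of radius $128d^2$, which contains $u^\star$. Let $x$ be the first block of the result. By (2), $\mathbb E\|x-x^\star\|^2\le128d^{-3}$. For large $d$, Lemma 4(a,b) gives
$$\big|\mathbb E[x^*A_d(W)b]\big|\ge1-(d+1)\sqrt{128d^{-3}}\ge\tfrac12.$$
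On the other hand, Lemma 4(c) and the independence of $U$ and $V$ bound the left-hand side by
$$128d^2\int\big\|\mathbb E[f_\omega\Lambda^dU]\big\|_F\,\big\|\mathbb E[g_\omega\Lambda^dV]\big\|_F\,d\omega.$$
The definition of cost gives $\int\mathbb Ef_\omega\,\mathbb Eg_\omega\,d\omega\le M$ and $\int\sqrt{\mathbb Ef_\omega\,\mathbb Eg_\omega}\,d\omega\le e^\Delta$. Since both means lie in $[0,1]$, Lemma 5 yields
$$\tfrac12\le128d^2\big(16^{-d}M+3e^{\Delta-c_1md}\big).$$
For large $d$, the term containing $M$ contributes at most $1/4$. Thus $\Delta\ge c_1md-\ln(1536d^2)\ge c_1md/2$.

For a protocol with public coins, first fix the coins so that the expected error does not increase. $\square$

## 5. LOWER BOUND FOR SVMS

Assume (1), and let $\kappa$ be sufficiently large. Suppose an algorithm solves OP1 or OP2 with $q$ queries. We may assume $q\le\kappa$, since otherwise there is nothing to prove. We may also assume that it halts within $q$ queries on every sequence of answers.

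We will encode $k$ systems from Section 4 in one training set. Choose
$$\nu_0=\min\Big\{\frac n4,\frac\kappa{L^8}\Big\},\qquad d=\Big\lfloor10^{-5}\min\Big\{\sqrt{\frac\kappa{\nu_0L}},\,s,\,\nu_0\Big\}\Big\rfloor,$$
$$m=700d,\qquad k=\lfloor\nu_0/(4m)\rfloor,\qquad\nu=4mk.$$
Then $\nu_0/2\le\nu\le\nu_0$ and $d\ge10^{-6}L^{7/2}$. Moreover,
$$3\nu\le n-1,\qquad4m+1\le s,\qquad\nu d^2L\le10^{-10}\kappa,\qquad LC\epsilon\le\nu/250. \tag{4}$$
The last inequality uses $C\epsilon\le n/L^2$ and $C\epsilon=\kappa\epsilon^2\le\kappa/L^{10}$.

### 5.1 Encoding a Linear System

**Lemma 6.** *Let $0\prec\tilde K\preceq I$ be a real $\nu\times\nu$ block-diagonal matrix with blocks of size $4m$. Suppose that $\tilde r$ and $\tilde\gamma=\tilde K^{-1}\tilde r$ satisfy*
$$\|\tilde r\|_\infty\le4,\qquad\|\tilde\gamma\|_\infty\le\frac C{48\nu},\qquad\tilde r^T\tilde\gamma\le\frac C{25}.$$
*Then, for each of OP1 and OP2, there is a training set that meets the norm and sparsity bounds and has the following properties.*

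*(a) Its labels are fixed, and its Gram matrix is an affine function of $\tilde K$ with coefficients determined by $\tilde r$.*

*(b) A fixed linear map takes the coefficients of any $\epsilon$-accurate solution to a vector $\gamma'$ with $\|\gamma'-\tilde\gamma\|_{\tilde K}^2\le2C\epsilon$.*

*Proof.* We construct a list $Z$ of $\bar n$ vectors. For OP1, take $\bar n=n$ and label them all $+1$. For OP2, take $\bar n=n-1$, give them a common rank, and add a zero vector of lower rank.

Let $a_1,\dots,a_\nu$ be the rows of $\tilde K^{1/2}$, and let $e_0$ be the unit vector of one additional feature. Define
$$z_i^\pm=\tfrac14\big(e_0\pm(a_i-\tfrac14\tilde r_ie_0)\big),\qquad z^0=-\tfrac14e_0.$$
With $p=\lfloor\bar n/(3\nu)\rfloor$, take $p$ copies of each $z_i^\pm$ and $p\nu$ copies of $z^0$. Fill the rest of $Z$ with zero vectors. All vectors have norm at most 1 and at most $4m+1$ non-zero features. Property (a) is immediate.

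Each $z_i^\pm$ has total weight $\bar c=pC/\bar n\ge C/(6\nu)$ in the objective. Consider
$$w^\star=4e_0+\sum_i\tilde\gamma_ia_i.$$
It has margin exactly 1 on every $z_i^\pm$ and margin $-1$ on $z^0$. It is therefore optimal if
$$w^\star=\sum_i(\beta_i^+z_i^++\beta_i^-z_i^-)+\bar c\nu z^0$$
for some $\beta_i^\pm\in[0,\bar c]$. This equation holds with
$$\beta_i^\pm=\frac{\bar c}2+\frac{8+\tilde r^T\tilde\gamma/2}\nu\pm2\tilde\gamma_i.$$
Since $C\ge400$, each of the last two terms has absolute value at most $\bar c/4$. Thus $w^\star$ is optimal.

Collecting coefficients writes any output as $w=w_0e_0+\sum_i\gamma'_ia_i$. If it is $\epsilon$-accurate, then $\|\gamma'-\tilde\gamma\|_{\tilde K}^2\le\|w-w^\star\|^2\le2C\epsilon$. $\square$

### 5.2 From Inner Products to Bits

An exact answer could contain arbitrarily many bits. We deal with this by adding a tiny random perturbation to the Gram matrix.

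**Lemma 7.** *Let Alice hold $U_1,\dots,U_k$ and Bob hold $V_1,\dots,V_k$, defining matrices $K_1,\dots,K_k$. For each fixed $r\in\mathbb R^{4m}$, there is a public-coin protocol with $B=O(qL)$ bits that has the following property. Whenever $r^TK_j^{-1}r\le1$ for all $j$, its outputs $\gamma_1,\dots,\gamma_k$ satisfy*
$$\sum_j\|\gamma_j-K_j^{-1}r\|_{K_j}^2\le k/60$$
*with probability at least $0.6$.*

*Proof.* Draw public independent Haar orthogonal matrices $O_1,\dots,O_k$ of dimension $4m$. Put
$$\lambda^2=1000C\epsilon/k,\qquad K^\circ=\bigoplus_jO_jK_jO_j^T,\qquad\tilde r=\lambda(O_1r,\dots,O_kr),$$
and let $\gamma^\circ=(K^\circ)^{-1}\tilde r$.

Let $\mathcal S$ be the space of symmetric matrices with this block structure, equipped with the Frobenius inner product. For the analysis, let $\Gamma$ be a standard Gaussian element of $\mathcal S$. Set $\sigma=\kappa^{-10}$, $\tilde K=K^\circ+\sigma\Gamma$, and $\tilde\gamma=\tilde K^{-1}\tilde r$.

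We first verify the hypotheses of Lemma 6. With probability at least $0.99$, $\|\Gamma\|_F\le10\nu$. By (2) and (4), $K^\circ\succeq I/\kappa$, and hence $\|\gamma^\circ\|^2\le\lambda^2k\kappa$. On this event,
$$\tfrac12K^\circ\preceq\tilde K\preceq2K^\circ,\qquad\|\tilde\gamma-\gamma^\circ\|=\|\tilde K^{-1}\sigma\Gamma\gamma^\circ\|\le\lambda\kappa^{-6}. \tag{5}$$

A coordinate of a random unit vector in $\mathbb R^{4m}$ exceeds $\sqrt{L/m}$ in absolute value with probability at most $2\kappa^{-2}$. We have $\|r\|\le1$ and $\|K_j^{-1}r\|\le\sqrt{128}\,d$. Outside a further event of probability $0.01$, it follows that
$$\|\tilde r\|_\infty\le\lambda\sqrt{L/m},\qquad\|\tilde\gamma\|_\infty\le12d\lambda\sqrt{L/m}.$$
Since $\lambda^2/m=4000C\epsilon/\nu$, (4) bounds these quantities by $4$ and $C/(48\nu)$, respectively. Also, $\tilde r^T\tilde\gamma\le2\lambda^2k=2000C\epsilon\le C/25$.

Lemma 6 therefore applies. If the SVM algorithm succeeds, (5) gives
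$$\|\gamma'-\gamma^\circ\|_{K^\circ}\le\sqrt{4C\epsilon}+\lambda\kappa^{-6}\le\lambda\sqrt{k/60}.$$
Undoing the rotations and dividing by $\lambda$ gives the required outputs.

It remains to simulate the queries. By Lemma 6(a), each query amounts to asking for $\langle S,\tilde K\rangle$ with a known $S\in\mathcal S$. Applying Gram–Schmidt and skipping redundant queries, we may assume that the successive matrices $S$ are orthonormal. Given $K^\circ$ and all earlier answers, the next answer is then Gaussian with mean $\langle S,K^\circ\rangle$ and variance $\sigma^2$.

This mean is the sum of a number known to Alice and a number known to Bob. Both have absolute value at most $\sqrt\nu$. The parties exchange them to precision $\sigma\kappa^{-2}$, using $O(L)$ bits, and add a public Gaussian of variance $\sigma^2$. Rounding changes the law of each answer by at most $\kappa^{-2}$ in total variation. The total change is at most $q\kappa^{-2}\le0.01$. The success probability is thus at least $2/3-0.03>0.6$. $\square$

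### 5.3 From Many Systems to One

The next lemma divides the cost by $k$. It combines the direct-sum embedding of [4] with the truncation of likelihood ratios in [6, 13]. It matters that the input distribution is arbitrary, since we will apply the lemma to the inputs on which earlier attempts have failed.

**Lemma 8.** *Let $r$ be fixed, and let $\mu$ be any distribution on $(U,V)$ under which $r^TK^{-1}r\le1$ almost surely. There is a procedure of cost $(O(qL/k+1),3)$ whose output $\gamma$ satisfies $\|\gamma-K^{-1}r\|_K^2\le1/10$ with probability at least $1/4$ under $\mu$.*

*Proof.* Choose a public uniform index $J$, and place the input in block $J$. Publicly draw $U_j$ for $j<J$ and $V_j$ for $j>J$ from their marginals. Each party privately draws its remaining matrices from the corresponding conditional distributions. The $k$ pairs are then independent with law $\mu$, and they are independent of $J$.

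Run the protocol of Lemma 7 and output $\gamma_J$. When that protocol succeeds, at most $k/6$ blocks have error above $1/10$. The output is therefore correct with probability at least $0.6\cdot5/6=1/2$.

Let $\Pi$ be the transcript and $R$ all public randomness. Suppressing the conditioning on the coins of Lemma 7, independence of the pairs and the chain rule for mutual information give
$$\begin{aligned}I(U;\Pi\mid V,R)&=\frac1k\sum_jI(U_j;\Pi\mid U_{<j},V_{\ge j})\\&\le\frac1k\sum_jI(U_j;\Pi\mid U_{<j},V_1,\dots,V_k)\le\frac Bk.\end{aligned}$$
The same bound holds for $I(V;\Pi\mid U,R)$.

For fixed $R$, a transcript $\pi$ has probability $f_\pi(U)g_\pi(V)$, with both factors in $[0,1]$. Define
$$\bar f_\pi(V)=\mathbb E_\mu[f_\pi(U)\mid V],\qquad\bar g_\pi(U)=\mathbb E_\mu[g_\pi(V)\mid U],$$
using versions of the conditional distributions that are defined everywhere.

The variable $Y=\ln(f_\Pi(U)/\bar f_\Pi(V))$ has mean $I(U;\Pi\mid V,R)$ and satisfies $\mathbb Ee^{-Y}\le1$. Hence $\mathbb E\max\{Y,0\}\le B/k+1$. With $\Delta=8(B/k+1)$, we obtain $\Pr[Y>\Delta]\le1/8$. The same holds for Bob's ratio. We can therefore fix $R$ so that, with probability at least $1/4$, the output is correct and both ratios are at most $e^\Delta$.

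Define the procedure as follows. It returns the output of $\pi$ with probability
$$p_\pi(U,V)=\min\{f_\pi(U),e^\Delta\bar f_\pi(V)\}\cdot\min\{g_\pi(V),e^\Delta\bar g_\pi(U)\},$$
and it returns $0$ with the remaining probability. These probabilities are valid because $p_\pi\le f_\pi g_\pi$. Equality holds when both ratios are at most $e^\Delta$, so the success probability is at least $1/4$.

To bound the cost, let $\omega=(\pi,\tau,\tau')$, with Lebesgue measure on $(\tau,\tau')\in[0,1]^2$. Put
$$f_\omega(U)=\mathbf 1[\tau\le f_\pi(U),\ \tau'\le e^\Delta\bar g_\pi(U)],$$
$$g_\omega(V)=\mathbf 1[\tau'\le g_\pi(V),\ \tau\le e^\Delta\bar f_\pi(V)].$$
Integrating their product over $\tau,\tau'$ gives $p_\pi$. For every $U$,
$$\int f_\omega(U)\,d\omega\le e^\Delta\sum_\pi f_\pi(U)\bar g_\pi(U)=e^\Delta,$$
and likewise for $g_\omega$. Represent the remaining probability $1-\sum_\pi p_\pi$ by one constant term and a negative copy of this family. The resulting cost is $(\Delta+2,3)$. $\square$

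### 5.4 From Low to High Precision

Algorithm 2 applies iterative refinement to one system with Haar-distributed inputs.

**Algorithm 2** for solving $Ku=r_0$.

1. Set $u=0$ and $\eta=128d^2$.
2. While $\eta>d^{-5}/2$, run a *phase*: repeat Lines 3–5 a total of $\lceil50L\rceil$ times, then halve $\eta$. After the last phase, return $u$.
3. Exchange rounded values of $K_Uu$ and $K_Vu$ to obtain a common vector $r$ within distance $\kappa^{-10}$ of $r_0-Ku$.
4. Apply Lemma 8 to $r/\sqrt{2\eta}$, with the distribution $\mu$ specified below. Multiply its output by $\sqrt{2\eta}$ to obtain $\gamma$.
5. If $\|u+\gamma\|\le256d^2$, estimate $\mathrm{err}(u+\gamma)-\mathrm{err}(u)$ to within $\kappa^{-10}$. If the estimate is at most $-\kappa^{-10}$, replace $u$ by $u+\gamma$.

**Lemma 9.** *The distributions in Line 4 can be chosen so that Algorithm 2 achieves $\mathbb E\,\mathrm{err}(u)\le d^{-5}$ at cost $\big(O(L^3(q/k+m)),\,3^{O(L^2)}\big)$.*

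*Proof.* There are $O(L)$ phases and $O(L^2)$ repetitions in total. Line 3 takes $O(mL)$ bits. Line 5 takes $O(L)$ bits, because
$$\mathrm{err}(u)=u^TK_Uu+u^TK_Vu-2r_0^Tu+r_0^TK^{-1}r_0$$
and the last term cancels in the difference. The cost bound follows by composition.

The error starts at no more than $128d^2$, and Line 5 never increases it. Say that a phase *succeeds* if it ends with $\mathrm{err}(u)\le\eta/2$. Call a repetition *active* if all earlier phases succeeded and currently $\mathrm{err}(u)>\eta/2$. In an active repetition we also have $\mathrm{err}(u)\le\eta$.

We choose the procedures inductively. For each repetition and each of the finitely many values of $(u,r)$, let $\mu$ be the law of the input conditioned on these values and on the repetition being active. If this event has probability zero, use the procedure that always returns $0$. The parties do not need to know whether the repetition is active.

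By (2), rounding in Line 3 gives
$$\|K^{-1}r-(u^\star-u)\|_K\le12d\kappa^{-10}\le\sqrt\eta/100.$$
Thus $r^TK^{-1}r\le2\eta$ under $\mu$, and Lemma 8 applies. Conditioned on the repetition being active, with probability at least $1/4$ we have
$$\|u+\gamma-u^\star\|_K\le\sqrt{\eta/5}+\sqrt\eta/100\le\sqrt\eta/2.$$
Such a candidate has norm at most $256d^2$ and lowers the error by more than $\eta/4$. Line 5 therefore accepts it.

Consequently, the probability that a given phase is the first to fail is at most $(3/4)^{50L}\le\kappa^{-14}$. Since $d\le\sqrt\kappa$,
$$\mathbb E\,\mathrm{err}(u)\le d^{-5}/2+O(L)\,\kappa^{-14}\cdot128d^2\le d^{-5}.\qquad\square$$

We can now prove the main result.

**Theorem 3.** (Inner-Product Complexity of Linear SVMs) *There is an absolute constant $\kappa_0$ such that, if $\kappa=C/\epsilon\ge\kappa_0$ and (1) holds, both OP1 and OP2 satisfy*
$$\frac{\min\{\kappa,\sqrt{n\kappa},sn\}}{\ln^8\kappa}\ \le\ Q(n,s,C,\epsilon)\ \le\ O\big(\min\{\kappa,\sqrt{n\kappa},sn\}\cdot\ln\kappa\big).$$
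*The lower bound also holds if a query may be any linear function of the Gram matrix.*

*Proof.* The upper bound is Theorem 1. For the lower bound, $d\ge10^{-6}L^{7/2}$ implies $3^{O(L^2)}\le2^d$ for large $\kappa$. Theorem 2 therefore applies to the procedure of Lemma 9 and gives
$$L^3(q/k+m)=\Omega(md).$$
Since $d/L^3\to\infty$, it follows that $q=\Omega(kmd/L^3)=\Omega(\nu d/L^3)$.

If $\nu_0=n/4$, then $\nu d=\Omega(\min\{\sqrt{n\kappa/L},sn\})$, using $s\le n$. Otherwise $\nu_0=\kappa/L^8$ and $\nu d=\Omega(\kappa/L^{9/2})$. In both cases,
$$q=\Omega\big(\min\{\kappa,\sqrt{n\kappa},sn\}/L^{15/2}\big),$$
which proves the bound for large $\kappa$. The only property of the queries used in Lemma 7 was their linearity in the Gram matrix. $\square$

We are not aware of an earlier lower bound that matches the accelerated SVM solvers in this generality. Zhang et al. [25] bound the iterations of particular cutting-plane methods. Woodworth and Srebro [24] prove tight bounds for finite sums of general convex functions, but their components are not losses of linear predictors. The bounds of Arjevani and Shamir [3] assume a restricted, oblivious form of update. Cesa-Bianchi et al. [7] count individual entries of the kernel matrix, which excludes aggregated queries.

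Strong lower bounds are known for solving linear systems with matrix-vector products [5, 9, 21]. One such product can be simulated by $n$ inner products. In the other direction, however, an algorithm may change both vectors after every scalar answer. Transferring those bounds directly therefore loses a factor of $n$. Our queries are the vector-matrix-vector queries of [18], applied to the Gram matrix.

Theorem 2 is closest to three earlier results. Arjevani and Shamir [2] prove round lower bounds under a structural assumption, and an unrestricted bound for one round. Dagan et al. [8] prove quadratic one-way and one-pass bounds for linear prediction. Vempala et al. [23] prove quadratic communication bounds for solving linear systems exactly, with no bound on the condition number. Theorem 2 allows arbitrary messages and any number of rounds, and it tracks the condition number.

## 6. CONCLUSIONS

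Under the conditions in (1), training a linear SVM takes $\min\{\kappa,\sqrt{n\kappa},sn\}$ inner products, up to logarithmic factors. For example, with a unit penalty per example ($C=n$) and $s\ge\epsilon^{-1/2}$, the cost is about $n/\sqrt\epsilon$. Aggregating constraints [12], choosing coordinates more cleverly in dual methods [11], and solving larger subproblems can improve this worst-case count only by logarithmic factors.

The result is asymptotic, and we have not optimized its constants or logarithms. It does not bound the running time of algorithms that manipulate individual features, for example through fast matrix multiplication. It also leaves open the complexity for constant $\epsilon$, and for data whose total number of features is much smaller than both $n$ and $\kappa$.

## 7. REFERENCES

[1] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.

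[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

[3] Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. In *NIPS*, 2016.

[4] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *SIAM Journal on Computing*, 42(3), 2013.

[5] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[6] M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. In *APPROX/RANDOM*, 2012.

[7] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.

[8] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

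[10] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. In *STOC*, 2024.

[11] C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *ICML*, 2008.

[12] T. Joachims. Training linear SVMs in linear time. In *KDD*, 2006.

[13] I. Kerenidis, S. Laplante, V. Lerays, J. Roland, and D. Xiao. Lower bounds on information complexity via zero-communication protocols and applications. *SIAM Journal on Computing*, 44(5), 2015.

[14] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[15] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34(3), 2009.

[16] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, second edition, 1995.

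[17] E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electronic Communications in Probability*, 18, 2013.

[18] C. Rashtchian, D. P. Woodruff, and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In *APPROX/RANDOM*, 2020.

[19] S. Shalev-Shwartz, Y. Singer, and N. Srebro. Pegasos: Primal estimated sub-gradient solver for SVM. In *ICML*, 2007.

[20] S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming*, 155, 2016.

[21] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[22] C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *JMLR*, 11, 2010.

[23] S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

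[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[25] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.

[26] K. Zhou, F. Shang, and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. In *ICML*, 2018.
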